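# Optimal Down-Sampling for Secant-Based Sensor Placement; Trading Sensors for Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors for nonlinear reconstruction can be selected by requiring them to separate the secants between states. Otto and Rowley proved that, with $M$ candidate sensors, secants joining an $N$-point net to $O(M/\delta^2)$ random base points guarantee separation or bounded amplification outside a set of measure $\delta$. We show that if $k$ sensors suffice, then for every $\rho\ge2$ a polynomial-time algorithm obtains the same guarantee with about $\rho k\ln(N/\delta)$ sensors from $O\big(k\ln(M/k)/(\delta\ln\rho)\big)$ base points. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this sample size is optimal among polynomial-time algorithms, up to an absolute constant. We also determine the optimal sample size when computation is unlimited, and it can be smaller by an unbounded factor. Finally, we show that a pairwise version of the guarantee can be obtained without the net, from a number of snapshots proportional to $\sqrt N$.

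## 1. Introduction

A quantity of interest can be recovered from a few sensors only if states with different values of that quantity give different measurements. S. E. Otto and C. W. Rowley [20] turned this observation into a method for sensor placement. It examines pairs of states, called secants, and adds sensors greedily until every pair meets a separation or amplification tolerance.

Since there are many secants, it matters how few of them need to be sampled. Theorems 5.4 and 5.5 of [20] use the secants between an $N$-point net of the state space and

$$m\ge\frac{1}{2\delta^2}\big(M\ln2-\ln p\big)\tag{1}$$

random base points, where $M$ is the number of candidate sensors. With probability $1-p$, the selected sensors meet a slightly relaxed tolerance outside a set of states of measure $\delta$. This sample size is linear in $M$ even when a very small number $k$ of sensors would suffice.

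We determine how many base points are actually needed. The answer depends on the number $K$ of sensors one is willing to install and on the available computation. Our main result, Theorem 5.2, gives an algorithm whose cost is linear in $N$ and which reaches the same conclusion with

$$K\approx\rho k\ln\frac{N}{\delta p},\qquad m=O\left(\frac1\delta\left[\frac{k\ln(M/k)}{\ln\rho}+\ln\frac2p\right]\right)\tag{2}$$

for any $\rho\ge2$. Already at $\rho=2$, this saves a factor of order $\ln(N/\delta)$ over the bound obtained from modern covering algorithms and Occam's razor, which we review in Section 3. That bound also increases with the number of selected sensors, whereas Eq. (2) decreases.

In Section 6 we show that, at fixed confidence, no polynomial-time method has a better trade-off unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With unlimited computation, the optimal sample size is instead of order $k\ln(M/k)/(\delta\ln(2K/k))$. When $K$ is a constant multiple of $k\ln N$, efficiency therefore costs a factor of order $\ln\ln N$ in data. In Section 5 we also remove the need for a net, and we improve the rates in the other two down-sampling theorems of [20].

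The algorithm is built from established ideas. Its update is a normalized form of N. Littlestone's Winnow [17], related to reweighting methods for set cover [5], [10]. Real-valued measurements are handled by knapsack-cover inequalities [6], [15], which A. Gupta and V. Nagarajan [11] combined with multiplicative updates in an online setting. The passage from samples to unseen states uses stable compression [4], [12]. Our contribution is the trade-off in Eq. (2) and the proof that it is optimal.

## 2. Background on Secant-Based Techniques

We work in the setting of [20]. The states form a Borel subset $\mathcal X$ of a Euclidean space with a probability measure $\mu$. The target $\mathbf g$ and the sensors $\mathbf m_1,\dots,\mathbf m_M$ are vector-valued Lipschitz functions on $\mathcal X$. For a set $S$ of sensors, $\mathbf m_S$ denotes their concatenation. An $\varepsilon_0$-net is a set $\mathcal X_N\subset\mathcal X$ of $N$ points such that every state is at distance less than $\varepsilon_0$ from one of them.

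### 2.1. Tolerances as Covering Constraints

For a secant $s=(\mathbf x,\mathbf x')$, where we allow $\mathbf x=\mathbf x'$, let $a_j(s)=\|\mathbf m_j(\mathbf x)-\mathbf m_j(\mathbf x')\|^2$. The *demand* of $s$ is

$$r(s)=\gamma^2\,\mathbf 1\{\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|\ge\varepsilon\}\qquad\text{or}\qquad r(s)=L^{-2}\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|^2,$$

for the separation and amplification tolerances respectively. We treat both at once.

**Definition 2.1 (Covering).** A set $S$ *covers* $s$ if $\sum_{j\in S}a_j(s)\ge r(s)$. It *serves* a state $\mathbf x$ if it covers $(\mathbf x,\mathbf x')$ for every $\mathbf x'\in\mathcal X_N$.

### 2.2. Guarantees on the Underlying Set

We say that $S$ meets the tolerance on $(\mathbf x,\mathbf x')$ *with slack* $\zeta$ if, in the separation case,

$$\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|\ge\varepsilon+\zeta\|\mathbf g\|_{\rm lip}\ \Rightarrow\ \|\mathbf m_S(\mathbf x)-\mathbf m_S(\mathbf x')\|\ge\gamma-\zeta\|\mathbf m_S\|_{\rm lip},\tag{3}$$

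and, in the amplification case,

$$\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|\le L\|\mathbf m_S(\mathbf x)-\mathbf m_S(\mathbf x')\|+\zeta\big(\|\mathbf g\|_{\rm lip}+L\|\mathbf m_S\|_{\rm lip}\big).\tag{4}$$

The conclusion of Theorems 5.4 and 5.5 in [20] is the following property.

**Definition 2.2 (Reliability).** A set $S$ is *$\delta$-reliable* if, for all $\mathbf x$ in a set of measure at least $1-\delta$ and all $\mathbf x'\in\mathcal X$, it meets the tolerance on $(\mathbf x,\mathbf x')$ with slack $\varepsilon_0$.

**Lemma 2.3 (Perturbing a Secant; see [20]).** *If $S$ covers $(\mathbf y,\mathbf y')$ and $\|\mathbf x-\mathbf y\|+\|\mathbf x'-\mathbf y'\|\le\zeta$, then $S$ meets the tolerance on $(\mathbf x,\mathbf x')$ with slack $\zeta$.*

*Proof.* See Appendix A. ∎

In particular, a set that serves states of total measure at least $1-\delta$ is $\delta$-reliable.

## 3. Problems with Greedy Selection and Union Bounds

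The number of sensors is controlled in [20] by L. A. Wolsey's bound $(1+\ln\kappa)k$ [21], where $\kappa$ is the ratio of the first and last greedy increments. This ratio can be enormous even for two secants.

Give both secants demand $1$ and equal weight in the objective. Let the sensors contribute $(1,0)$, $(0,1)$, and $(2\cdot3^{-i},2\cdot3^{-i})$ for $i=1,\dots,M-2$. After the first $i-1$ sensors of the last kind are chosen, each secant lacks $3\cdot3^{-i}$. The next sensor of that kind gains $4\cdot3^{-i}$ in total, so it is preferred. The greedy algorithm thus selects all $M$ sensors although two suffice.

General-purpose results offer a partial repair. The algorithm of C. Chekuri and K. Quanrud [7] covers $n$ constraints within a factor $\ln n+\ln\ln n+O(1)$ of the optimum, giving $K\approx k\ln(mN)$. Occam's razor [3], a union bound over sets of at most $K$ sensors, then gives reliability from

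$$m=O\big(\delta^{-1}[K\ln(eM/K)+\ln(1/p)]\big)$$

base points. This is the best bound we know to follow directly from published results for an efficient method. It depends on the size of the net, which Eq. (1) was designed to avoid. For $M\ge K^2$ and fixed $p$, it exceeds Eq. (2) by a factor of order at least $\ln(N/\delta)$.

The loss arises because every selected sensor is treated as a free parameter. We avoid it by learning weights on the sensors and then drawing the sensors without looking at the data again.

## 4. A Reweighting Algorithm using Secants

Fix an integer $1\le k\le M$, a number $\rho>1$, and $\delta,p\in(0,1)$. Define

$$I(\rho)=\ln\rho-1+\frac1\rho,\qquad B=\left\lfloor\frac{k\ln(M/k)}{I(\rho)}\right\rfloor,\qquad h=B\ln2+\ln\frac2p,$$

$$\lambda=\ln\frac{8N}{\delta p},\qquad\Lambda=\lambda+\ln\lambda+2.$$

We have $I(\rho)>0$, and $I(\rho)\ge\frac14\ln\rho$ when $\rho\ge2$. Since $\lambda>2$, we also have $\Lambda\le e\lambda$, and hence

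$$\Lambda e^{1-\Lambda}\le e^{-\lambda}=\frac{\delta p}{8N}.\tag{5}$$

### 4.1. Learning Weights on the Sensors

The algorithm maintains positive weights $w_1,\dots,w_M$ with sum $k$. The *heavy* sensors are $H=\{j:\rho\Lambda w_j\ge1\}$, and the residual demand of a secant is $r_w(s)=r(s)-\sum_{j\in H}a_j(s)$. When $r_w(s)>0$, put

$$c_j=\min\{1,\ a_j(s)/r_w(s)\}\quad(j\notin H),\qquad c_j=0\quad(j\in H).$$

For every set $S$ we then have

$$S\cup H\text{ covers }s\quad\Longleftrightarrow\quad\sum_{j\in S}c_j\ge1.\tag{6}$$

Indeed, both sides hold if some $j\in S\setminus H$ has $a_j(s)\ge r_w(s)$. Otherwise no term is truncated, and the two sides are the same inequality.

Call $s$ *deficient* for $w$ if $r_w(s)>0$ and $\sum_jc_jw_j<1/\rho$. Given an ordered list of secants, start from $w_j=k/M$. Repeatedly find the first deficient secant in the list and apply

$$\boxed{\,w_j\leftarrow w_j\,\frac{1+(\rho-1)c_j}{Z},\qquad Z=1+\frac{\rho-1}{k}\sum_ic_iw_i.\,}\tag{7}$$

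This preserves the sum of the weights. The algorithm *stops at* $w$ when no listed secant is deficient. If one remains after $B$ updates, it reports *infeasible*. The next lemma shows that such a report is always correct.

**Lemma 4.1 (Number of Updates).** *If some $k$ sensors cover every listed secant, then the algorithm stops after at most $B$ updates.*

*Proof.* Let $S^*$ be such a set, and let $P=\prod_{j\in S^*}w_j$. Initially $P=(k/M)^k$, and always $P\le1$ by the arithmetic-geometric mean inequality. At each update, Eq. (6) gives

$$\prod_{j\in S^*}\big(1+(\rho-1)c_j\big)\ge1+(\rho-1)\sum_{j\in S^*}c_j\ge\rho,$$

while deficiency gives $Z^k\le e^{1-1/\rho}$. Thus $P$ grows by a factor of at least $e^{I(\rho)}$, and update number $B+1$ would make $P>1$. ∎

### 4.2. Drawing the Sensors

Once the algorithm has stopped at $w$, include each sensor $j$ in $S$ independently with probability $\min\{1,\rho\Lambda w_j\}$. Repeat the whole draw until $\#(S)\le\lceil\rho\Lambda k\rceil$. The following lemma applies to every secant, whether or not it was listed.

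**Lemma 4.2 (Rounding).** *The expected number of draws is at most two. A secant that is not deficient for $w$ is left uncovered by $S$ with probability at most $\delta p/(4N)$.*

*Proof.* A sum $X$ of independent Bernoulli variables satisfies $\mathbb P\{X\le\lceil\mathbb EX\rceil\}\ge1/2$ [13]. So each draw is accepted with probability at least $1/2$.

Every draw contains $H$, so we may assume $r_w(s)>0$. In a single draw, $Y=\sum_{j\in S}c_j$ has mean $\rho\Lambda\sum_jc_jw_j\ge\Lambda$. Using independence and $\Lambda^{-c}\le1-(1-1/\Lambda)c$ for $c\in[0,1]$, we get

$$\mathbb P\{Y<1\}\le\Lambda\,\mathbb E\Lambda^{-Y}\le\Lambda e^{-(1-1/\Lambda)\mathbb EY}\le\Lambda e^{1-\Lambda}.$$

Conditioning on acceptance at most doubles this probability. The claim follows from Eqs. (5) and (6). ∎

## 5. Down-Sampling Guarantees

It remains to show that few unseen secants are deficient. Suppose the list is built from independent, identically distributed samples $z_1,\dots,z_m$. Each entry uses at most $\nu$ samples, and the order of the entries is fixed in advance. For $J\subseteq\{1,\dots,m\}$, let $\mathcal L_J$ be the sublist that uses only samples indexed by $J$. The following is a version of the stable compression argument of [4], [12].

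**Lemma 5.1 (Stability of the Weights).** *Let $\mathcal W$ be a measurable set of weight vectors. Suppose that for each fixed $w\in\mathcal W$ and each $J$, the probability that $\mathcal L_J$ contains no deficient secant is at most $Aq^{\#(J)}$. Then the algorithm stops at a vector in $\mathcal W$ with probability at most $2^{\nu B}A\big(\frac{1+q}{2}\big)^m$.*

*Proof.* Let $E$ be this event, and choose $J$ uniformly, independently of the samples. Let $E'$ be the event that the algorithm, run on $\mathcal L_J$, stops at some $w\in\mathcal W$ for which $\mathcal L_{J^c}$ contains no deficient secant.

On $E$, the updates use at most $\nu B$ samples, and $J$ contains their indices with probability at least $2^{-\nu B}$. In that case, by induction, the first deficient entry of the full list is at every step also the first deficient entry of $\mathcal L_J$. The two runs coincide and $E'$ occurs. Hence $\mathbb P(E')\ge2^{-\nu B}\mathbb P(E)$.

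On the other hand, the run on $\mathcal L_J$ is independent of the samples outside $J$. Therefore $\mathbb P(E')\le\mathbb E\,Aq^{m-\#(J)}=A\big(\frac{1+q}{2}\big)^m$. ∎

### 5.1. Minimal Sensing from Few Base Points

Our main result follows. The number of base points depends only logarithmically on $M$ and does not depend on $N$.

**Theorem 5.2 (Sampled Separation and Amplification Guarantee).** *Let $\mathcal X_N$ be an $\varepsilon_0$-net of $\mathcal X$. Draw*

$$\boxed{\,m\ge\frac{4h}{\delta}=\frac4\delta\left(\left\lfloor\frac{k\ln(M/k)}{\ln\rho-1+1/\rho}\right\rfloor\ln2+\ln\frac2p\right)}$$

*base points independently from $\mu$, and run the algorithm on the secants joining them to $\mathcal X_N$.*

1. *If some $k$ sensors cover these secants, then the algorithm returns a set $S$.*
2. *Any returned set satisfies $\#(S)\le\lceil\rho\Lambda k\rceil$.*
3. *The probability of returning a set that is not $\delta$-reliable is at most $p$.*

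*Given the values $a_j(s)$ and $r(s)$, the expected number of arithmetic operations is $O((B+1)mNM)$.*

*Proof.* Claim 1 is Lemma 4.1, and claim 2 holds by construction. The algorithm makes at most $B+1$ passes through the list, which gives the operation count.

For claim 3, let $D_w$ be the set of states that form a deficient secant with some point of $\mathcal X_N$. Put $\mathcal W=\{w:\mu(D_w)>\delta/2\}$. Lemma 5.1 applies with $\nu=A=1$ and $q=1-\delta/2$. So the algorithm stops in $\mathcal W$ with probability at most $2^Be^{-m\delta/4}\le p/2$.

Suppose it stops at $w\notin\mathcal W$. By Lemma 4.2, each state outside $D_w$ is unserved with probability at most $\delta p/4$. By Fubini's theorem and Markov's inequality, the unserved states outside $D_w$ have measure greater than $\delta/2$ with probability at most $p/2$. Otherwise $S$ serves a set of measure at least $1-\delta$, and Lemma 2.3 completes the proof. ∎

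There is no need to know $k$. One can try $k=1,2,\dots$ with fresh samples and failure probabilities $p/(2k^2)$, keeping the first set returned. Also, any fixed $\rho>1$ is allowed, so the leading constant in the number of sensors can be brought arbitrarily close to one.

### 5.2. Working without a Net

A net of an $r$-dimensional manifold has on the order of $\varepsilon_0^{-r}$ points, and it may be too expensive to collect. We can dispense with it if both ends of a secant are allowed to avoid the exceptional set. Call $S$ *pairwise $\delta$-reliable* if it meets the tolerance with slack $4\varepsilon_0$ on $G\times G$, for some $G$ with $\mu(G)\ge1-\delta$.

The argument rests on a birthday bound. L. Beretta, N. Harms, and C. Koch [1] proved such a bound for disjoint pairs and used it to analyze exhaustive selection of Boolean features. We need it for arbitrary graphs.

**Lemma 5.3 (Birthday Bound).** *Let $\Gamma$ be a simple graph whose vertices are at most $N$ disjoint sets of positive measure. Suppose every vertex cover has total measure greater than $\delta/2$. For $0<\theta\le1/2$, the probability that no edge has both ends hit by $n$ independent samples is at most $2\exp(N\theta^2-n\theta\delta/4)$.*

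*Proof.* See Appendix A. ∎

**Theorem 5.4 (Guarantee without a Net).** *Suppose $\mathcal X$ has an $\varepsilon_0$-net of size $N$, which need not be available. Draw $m\ge36(\sqrt{Nh}+h)/\delta$ states independently from $\mu$, and run the algorithm on all secants between them. Then claims 1–3 of Theorem 5.2 hold with pairwise reliability in place of reliability.*

*Proof.* Only claim 3 needs proof. Partition $\mathcal X$ into at most $N$ Borel cells of diameter at most $2\varepsilon_0$, and discard the cells of measure zero. Join two distinct cells in a graph $\Gamma_w$ if $(\mu\times\mu)$-almost every secant between them is deficient for $w$. Let $\mathcal W$ consist of those $w$ for which every vertex cover of $\Gamma_w$ has measure greater than $\delta/2$.

By Lemma 5.3, Lemma 5.1 applies with $\nu=2$, $A=2e^{N\theta^2}$, and $q=e^{-\theta\delta/4}$. Since $\theta\delta/4\le1/8$, we have $(1+q)/2\le e^{-\theta\delta/9}$. Choosing $\theta=\min\{1/2,\sqrt{h/N}\}$ gives

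$$N\theta+2h/\theta\le4(\sqrt{Nh}+h)\le m\delta/9.$$

So the algorithm stops in $\mathcal W$ with probability at most $2\cdot4^Be^{-2h}\le p/2$.

If it stops outside $\mathcal W$, there are pairwise nonadjacent cells of total measure at least $1-\delta/2$. Fix one nondeficient secant between each two of them. Delete a cell if $S$ fails to cover one of its fixed secants. By Lemma 4.2, the expected deleted measure is at most $\delta p/4$, so it exceeds $\delta/2$ with probability at most $p/2$.

Let $G$ be the union of the remaining cells. For states in different cells, apply Lemma 2.3 to the fixed secant. For states $\mathbf x,\mathbf x'$ in the same cell, apply it to $(\mathbf x,\mathbf x)$, whose demand is zero. ∎

### 5.3. Detectable Differences

The other two down-sampling theorems of [20] use $m$ independent pairs drawn from $\mu\times\mu$. Let $D=\operatorname{diam}\mathbf g(\mathcal X)<\infty$. Let $F_\gamma(S)$ be the integral of $\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|^2$ over pairs with $\|\mathbf m_S(\mathbf x)-\mathbf m_S(\mathbf x')\|<\gamma$. Theorem 5.3 of [20] obtains $F_\gamma(S)<2\varepsilon^2$ from order $MD^4/\varepsilon^4$ pairs.

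**Proposition 5.5 (Bound on Undetectable Differences).** *Let $\varepsilon<D$, and set $N=1$ and $\delta=\varepsilon^2/D^2$. Run the algorithm with the separation demand on $m\ge4hD^2/\varepsilon^2$ random pairs. Claims 1 and 2 of Theorem 5.2 hold, and the probability of returning $S$ with $F_\gamma(S)\ge2\varepsilon^2$ is at most $p$.*

*Proof.* Repeat the proof of Theorem 5.2 with one secant per sample. Except with probability $p$, the uncovered pairs have measure at most $\delta$, and so contribute at most $\delta D^2=\varepsilon^2$. Covered pairs in the domain of integration have target distance less than $\varepsilon$, and so contribute less than $\varepsilon^2$. ∎

Theorem 5.2 of [20] concerns $f(S)=\mathbb Ef_s(S)$, where

$$f_s(S)=\min\Big\{1,\ \gamma^{-2}\sum_{j\in S}a_j(s)\Big\}\,\|\mathbf g(\mathbf x)-\mathbf g(\mathbf x')\|^2$$

is normalized, monotone, and submodular [20, Lemma B.3]. Its sample size scales as $\varepsilon^{-2}$, as does that of [14, Proposition 3]. In fact, the unmodified greedy algorithm attains the rate $\varepsilon^{-1}$ with the same approximation factor, at the cost of a factor of order $k$.

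**Proposition 5.6 (Faster Rate for the Greedy Algorithm).** *Let $S^*$ maximize $f$ among sets of size at most $k$. Let $S_1,\dots,S_K$ be chosen greedily for the average of $f_s$ over*

$$m\ge(2k+1)D^2\varepsilon^{-1}\big(K\ln M-\ln p\big)$$

*random pairs. With probability at least $1-p$, we have $f(S_t)\ge(1-e^{-t/k})f(S^*)-\varepsilon$ for every $t\le K$.*

*Proof.* See Appendix A. ∎

## 6. Limits on Down-Sampling

We now show that the sample size in Theorem 5.2 cannot be improved. A *selection rule* receives $k$, the tolerance parameters, the base points, and the values of every sensor and of the target on all of $\mathcal X$. Only $\mu$ is unknown to it. A problem is *$k$-feasible* if some $k$ sensors serve almost every state. An output that exceeds the sensor budget counts as a failure, and we replace it by the empty set.

Our examples are *star problems*. The $N$ states are distinct integers, grouped into stars. Each star has a center, where $\mathbf g=0$, and possibly some leaves, where $\mathbf g=1$. On the $\ell$th star, every sensor takes values in $\{2\ell,2\ell+1\}$. Its value at the center is $2\ell$ unless stated otherwise. A sensor *marks* a leaf if its values at the leaf and the center differ. A star is *marked by* $S$ if each of its leaves is marked by a member of $S$.

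Take $\varepsilon=1/2$, $\gamma=L=1$, and $\mathcal X_N=\mathcal X$. Any nonempty set covers all secants between different stars. Choose $\varepsilon_0$ so small that the slack terms in Eqs. (3) and (4) are below $1/2$ for $\zeta=4\varepsilon_0$, in every star problem of the given size. Then an unmarked leaf and its center violate both tolerances.

As in [9], we put mass $1-8\delta$ on an uninformative state, namely a center without leaves. The remaining mass is placed on a random star, whose distribution is specified in each proof. Unused states are leafless centers of measure zero. Let $Y$ be the probability, given the problem and $S$, that the random star is marked. If its mass is placed at its center, then

$$S\text{ is }\delta\text{-reliable}\quad\Longrightarrow\quad Y\ge3/4.\tag{8}$$

The same holds for pairwise reliability if each star has one leaf and its mass is shared equally between its two states. In that case $G$ must omit measure at least $4\delta(1-Y)$.

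### 6.1. Selection with Unlimited Computation

The next theorem determines the sample size at every budget $k\le K\le M/9$. Its upper bound is a randomized relative of halving with lists [19].

**Theorem 6.1 (Optimal Sample Size).** *Let $k\le K\le M/9$ and $\delta\le1/8$. Put $h_0=k\ln(M/k)/\ln(2K/k)$, and let $N\ge19Kh_0/k$. Consider rules that return at most $K$ sensors and must succeed with probability $2/3$ on every $k$-feasible problem.*

1. *Some rule achieves $\delta$-reliability from any $m\ge12h_0/\delta$ base points.*
2. *No rule achieves it from $m\le h_0/(512\delta)$ base points.*
3. *No rule that sees sensor and target values only at sampled states achieves pairwise $\delta$-reliability from $m\le\sqrt{Nh_0}/(64\delta)$ samples.*

*Proof.* For claim 1, let $V_t$ be the family of $k$-sets serving the first $t$ base points. It is almost surely nonempty. Put $q_t=\#(V_t)/\#(V_{t-1})$ and $n=\lfloor K/k\rfloor$. Let $S_t$ be the union of $n$ independent uniform members of $V_{t-1}$.

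Given the base points, $S_t$ fails to serve the $t$th one with probability at most $(1-q_t)^n$. Moreover,

$$\ln\frac1{q_t}\ge\sum_{i=1}^n\frac{(1-q_t)^i}{i}\ge(1-q_t)^n\ln(n+1),\qquad\sum_{t=1}^m\ln\frac1{q_t}\le\ln\binom Mk\le2k\ln\frac Mk.$$

The $t$th base point is independent of $S_t$, and $\ln(n+1)\ge\frac12\ln(2K/k)$. Returning $S_t$ for a uniform $t$ therefore leaves expected unserved measure at most $4h_0/m\le\delta/3$. Markov's inequality proves claim 1.

For the lower bounds, put $R=\lceil8K/k\rceil$ and $T=\lfloor\log_R(M/k)\rfloor\ge1$. Since $2K/k\le R\le9K/k\le(2K/k)^4$, we have

$$h_0/8\le kT\le h_0.$$

Write $[n]=\{1,\dots,n\}$. Use sensors $(i,y)\in[k]\times[R]^T$, and let any remaining sensors mark nothing. For each $(i,\tau,\sigma)\in[k]\times[T]\times[R]$, create a star with one leaf, marked exactly by the sensors $(i,y)$ with $y_\tau=\sigma$. This requires $2kTR+1\le N$ states.

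Choose hidden words $y_1^*,\dots,y_k^*\in[R]^T$ independently and uniformly. The random star is $(i,\tau,y^*_{i,\tau})$ for a uniform position $(i,\tau)$. The sensors $(i,y_i^*)$ show that the problem is $k$-feasible.

For claim 2, call a position *exposed* if its center was sampled. A uniform position is exposed with probability at most $8\delta m/(kT)\le1/8$. Given the data and $S$, the hidden symbol at an unexposed position is uniform. Each sensor marks a uniformly chosen star $(i,\tau,\sigma)$ with probability at most $1/(kR)$. Hence

$$\mathbb EY\le\frac18+\frac{K}{kR}\le\frac14.\tag{9}$$

By Eq. (8) and Markov's inequality, the rule succeeds with probability at most $1/3$ on average over the hidden words.

For claim 3, keep only the stars $(i,\tau,y^*_{i,\tau})$, and make

$$n=\lfloor(N-1)/(2kT)\rfloor\ge N/(4kT)$$

copies of each. Number their states independently of the hidden words, and spread the mass $8\delta$ uniformly over them. Choose every sensor's value at every center independently and uniformly from its two permitted values.

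The readings at one state of a star are now independent of the hidden words. Accordingly, call a position exposed if both states of one of its copies were sampled. This has probability at most

$$n\left(\frac{4\delta m}{kTn}\right)^2\le\frac{64\delta^2m^2}{kTN}\le\frac18.$$

Unexposed symbols are again uniform given the data, so Eq. (9) and its consequence hold as before. ∎

For fixed $p\le1/3$ and $\rho\ge\Lambda$, the budget $K=\lceil\rho\Lambda k\rceil$ satisfies $\ln(2K/k)=O(\ln\rho)$. In this range, Theorems 5.2 and 5.4 are therefore optimal without any complexity assumption.

### 6.2. Selection in Polynomial Time

A single star encodes an arbitrary set cover instance. By [8, Corollary 1.5], an efficient rule therefore cannot guarantee $(1-\alpha)k\ln N$ sensors for any fixed $\alpha>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For budgets between $k\ln N$ and $k\ln^2N$, the rule in Theorem 6.1 can use fewer samples than our algorithm. We now show that no efficient rule shares this advantage.

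**Theorem 6.2 (Optimality in Polynomial Time).** *Let the integer $\rho=\rho(N)$ and the rational number $\delta=\delta(N)$ be computable in polynomial time, with $2\le\rho\le\ln N$ and $1/N\le\delta\le1/8$ for large $N$. Suppose a randomized polynomial-time rule uses at most*

$$2^{-14}\,\frac{k\ln(M/k)}{\delta\ln\rho}$$

*base points. If, on every $k$-feasible finite problem with $k$, $M/k$, and $N$ sufficiently large, it returns a $\delta$-reliable set of at most $\rho k\ln N$ sensors with probability at least $2/3$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The proof inserts the hidden words of Theorem 6.1 into the set cover reduction of C. Lund and M. Yannakakis [18], so that each base point reveals only two hidden symbols. Hidden information was combined with set cover hardness by U. Feige and S. Korman [16] for online algorithms. Sample lower bounds from NP-hardness for other learning problems appear in [2].

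We use the following result. A *label cover* instance is a bipartite graph with a probability distribution on its edges, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* is the largest probability of a satisfied edge over all labelings. I. Dinur and D. Steurer [8, Corollary 1.4] proved that, for instances of size $n$ with $\#(\Sigma)\le n$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-3}$.

*Proof.* Take such an instance with $n$ large, and set

$$N=n^8,\qquad R=256\rho,\qquad T=\lceil\log_Rn\rceil,\qquad t=\lfloor\log_2n\rfloor.$$

Note that $R=O(\ln n)$ and $T\to\infty$.

*Tests.* Give each left vertex of marginal probability $\pi$ exactly $\lceil n\pi\rceil$ clones. Let $k$ be the total number of clones, so $n\le k\le2n$. A *test* draws a right vertex from its marginal, two conditionally independent edges $e_1,e_2$ at that vertex, and independent uniform clones $i_1,i_2$ of their left ends. There are at most $n^4$ tests. Each $i_d$ equals any given clone with probability at most $1/n\le2/k$.

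*Leaves.* Let $U$ consist of $n^2$ independent uniform maps $\Sigma\to\{1,2\}$. Except with probability $(2n+1)^t(1-2^{-t})^{n^2}=o(1)$, every partial map defined on at most $t$ labels extends to a member of $U$.

*The problem.* The sensors are triples $(i,\alpha,y)$ consisting of a clone, a label, and a word in $[R]^T$. Thus $kn\le M\le kn^3$. Since $R\le\rho^9$, we have $\ln(M/k)\le3T\ln R\le27T\ln\rho$. The rule therefore uses

$$m\le\frac{kT}{512\delta}\tag{10}$$

base points.

For every test and every $\tau_1,\tau_2\in[T]$ and $\sigma_1,\sigma_2\in[R]$, create a star with leaves indexed by $U$. These stars have fewer than $N$ states in total. A sensor $(i,\alpha,y)$ is *active on side* $d\in\{1,2\}$ of this star if $i=i_d$ and $y_{\tau_d}=\sigma_d$. It marks the leaf $\phi$ if, for some side $d$ on which it is active, $\pi_{e_d}(\alpha)$ is defined and $\phi(\pi_{e_d}(\alpha))=d$.

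Choose an independent uniform hidden word $y_i^*$ for each clone. The random star uses a random test, independent uniform $\tau_1,\tau_2$, and $\sigma_d=y^*_{i_d,\tau_d}$. Its mass is placed at its center. Only $\mu$ depends on the hidden words.

In randomized polynomial time we can build this problem, simulate the rule up to its time bound, and compute $Y$. We accept if $Y\ge3/4$.

*Value one.* Take a labeling that satisfies every edge of positive probability. For each clone $i$, select the sensor with its vertex's label and the word $y_i^*$. In the random star, both sides have an active selected sensor, and their labels project to the same $\beta\in\Sigma$. Every leaf has $\phi(\beta)\in\{1,2\}$, so it is marked. The problem is thus $k$-feasible, and by Eq. (8) we accept with probability at least $2/3$.

*Small value.* Assume that $U$ has the extension property. First fix any $S$ with $\#(S)\le\rho k\ln N$. Consider a *uniform star*, which is drawn like the random star but with $\sigma_1,\sigma_2$ independent and uniform. Let $\mathcal A_d$ be the set of labels of the sensors in $S$ that are active on side $d$.

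A sensor is active on a given side with probability at most $2/(kR)$. Hence

$$\mathbb E\big[\#(\mathcal A_1)+\#(\mathcal A_2)\big]\le\frac{4\rho\ln N}{R}=\frac{\ln n}{8},$$

and this sum exceeds $t$ with probability at most $1/8$.

Suppose the sum is at most $t$ and the sets $\pi_{e_1}(\mathcal A_1)$ and $\pi_{e_2}(\mathcal A_2)$ are disjoint. Then some $\phi\in U$ equals $2$ on the first set and $1$ on the second. This leaf is unmarked.

Let $\eta$ be the probability that the sum is at most $t$ and the two projected sets intersect. We bound $\eta$ by constructing a labeling.

- At each left vertex, draw a clone, $\tau$, and $\sigma$ uniformly. Choose a uniform label from the resulting set of active labels.
- At each right vertex, draw an incident edge from the conditional distribution. Repeat the same procedure afresh at its left end and project the label.

Use an arbitrary label whenever this procedure is undefined. For a random edge, the edges and label sets involved have the same joint distribution as $(e_1,\mathcal A_1,e_2,\mathcal A_2)$. So the edge is satisfied with probability at least $\eta/t^2$, which gives $\eta\le t^2(\log n)^{-3}=o(1)$. Consequently, $S$ marks a uniform star with probability at most $1/8+o(1)$, uniformly in $S$.

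Now let $S$ be the output of the rule. In expectation, the base points reveal hidden symbols at no more than $16\delta m$ positions $(i,\tau)$. Each of the two positions in a fresh random star equals a given position with probability at most $2/(kT)$. By Eq. (10), one of them has been revealed with probability at most $64\delta m/(kT)\le1/8$. The two positions coincide with probability at most $1/T$.

Outside these events, $\sigma_1$ and $\sigma_2$ are independent and uniform given the data, $S$, the test, and $\tau_1,\tau_2$. The estimate for uniform stars therefore gives $\mathbb EY\le1/4+o(1)$. We accept with probability at most $1/3+o(1)$. Repeating the experiment distinguishes the two cases with bounded error. ∎

For $\delta\ge1/N$ and fixed $p$, the quantity $\Lambda$ is within a constant factor of $\ln N$. Theorems 6.1 and 6.2 thus show that the trade-off in Eq. (2) is optimal in polynomial time for all $\rho\ge2$ with $K\le M/9$.

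## 7. Conclusion

The number of base points needed for secant-based sensor placement is governed by the number of sensors that suffice and the number one is willing to install. A reweighting algorithm replaces the requirement $M/\delta^2$ of [20] by $k\ln(M/k)/(\delta\ln\rho)$ while selecting about $\rho k\ln(N/\delta)$ sensors. At fixed confidence, this trade-off is optimal among efficient methods unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same algorithm gives a pairwise guarantee from far fewer snapshots than a fine net would contain.

These are worst-case results, and we have not tested the algorithm on flow data. We have also not determined the best dependence on $\rho-1$ as $\rho\downarrow1$, or whether Theorem 5.4 is optimal among efficient methods for bounded $\rho$.

## Appendix A. Proofs

*Lemma 2.3: Perturbing a Secant.* For any Lipschitz function $\mathbf u$, the triangle inequality gives

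$$\big|\,\|\mathbf u(\mathbf x)-\mathbf u(\mathbf x')\|-\|\mathbf u(\mathbf y)-\mathbf u(\mathbf y')\|\,\big|\le\zeta\|\mathbf u\|_{\rm lip}.$$

Apply this to $\mathbf g$ and $\mathbf m_S$, and use $\|\mathbf m_S(\mathbf y)-\mathbf m_S(\mathbf y')\|^2\ge r(\mathbf y,\mathbf y')$. Since distances to a net are strictly below $\varepsilon_0$, the same argument gives the strict inequalities stated in [20] whenever the Lipschitz constants are positive. ∎

*Lemma 5.3: Birthday Bound.* Give each vertex a capacity equal to its measure. Process the edges in turn. Assign to $e$ the smaller remaining capacity $\beta_e$ of its two ends, and subtract it from both. Every edge with $\beta_e>0$ exhausts a vertex, so there are at most $N$ such edges. The exhausted vertices form a vertex cover of measure at most $2\sum_e\beta_e$. Hence $\sum_e\beta_e>\delta/4$.

Draw a Poisson number of samples with mean $n$. Assign a sample in the vertex $C$ to the incident edge $e$ with probability $\beta_e/\mu(C)$, and leave it unassigned with the remaining probability. The counts at the ends of the edges are independent Poisson variables with means $n\beta_e$. With $t=n\beta_e$, some end of $e$ receives no sample with probability

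$$e^{-t}(2-e^{-t})\le e^{-t}(1+t)\le\frac{e^{-\theta}}{1-\theta}\,e^{-\theta t}\le e^{\theta^2-\theta t}.$$

The second inequality is $y\le e^{y-1}$ at $y=(1-\theta)(1+t)$, and the third uses $\theta\le1/2$. Multiplying over the edges with $\beta_e>0$ gives the bound $\exp(N\theta^2-n\theta\delta/4)$.

The probability in the lemma is nonincreasing in the number of samples, and a Poisson variable of integer mean $n$ is at most $n$ with probability at least $1/2$. Passing to exactly $n$ samples therefore costs at most a factor of two. ∎

*Proposition 5.6: Faster Rate for the Greedy Algorithm.* Rescale so that $D=1$. Put $q=e^{-1/k}$ and $\eta=1-k(1-q)$. The inequality $e^{-x}\ge(2-x)/(2+x)$ for $x\ge0$ gives $\eta\ge1/(2k+1)$.

Fix a chain $\emptyset=S_0\subset\dots\subset S_t$ that adds one sensor at a time, and define

$$A_s=\sum_{i=1}^tq^{t-i}\big[f_s(S_i)-f_s(S_{i-1})\big],\qquad C_s=(1-q)\sum_{i=1}^tq^{t-i}\big[f_s(S_{i-1}\cup S^*)-f_s(S_{i-1})\big].$$

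Both lie in $[0,1]$. Telescoping and monotonicity give

$$A_s-C_s\le f_s(S_t)-(1-q^t)f_s(S^*).$$

So if $S_t$ violates the claimed bound, then $\mathbb E(A_s-C_s)<-\varepsilon$.

By submodularity, each greedy increment is at least $1/k$ times the empirical gain from adding all of $S^*$. If the greedy algorithm follows this chain, the sums over the sample therefore satisfy $\sum_sC_s\le(1-\eta)\sum_sA_s$. Equivalently, $\prod_sW_s\ge1$, where $W_s=(1+\eta)^{A_s-C_s/(1-\eta)}$.

Bernoulli's inequality gives $(1+\eta)^{1/(1-\eta)}\ge1/(1-\eta)$. Hence

$$W_s\le(1+\eta)^{A_s}(1-\eta)^{C_s}\le(1+\eta A_s)(1-\eta C_s)\le1+\eta(A_s-C_s).$$

By independence and Markov's inequality, a fixed violating chain is followed with probability at most $e^{-m\eta\varepsilon}$. There are at most $M^K$ chains with $1\le t\le K$, since each is encoded by its sequence of sensors with the last one repeated to length $K$. A union bound completes the proof. ∎
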